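\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}

\title{\bf A Short Proof of Almost Global Velocity-free Attitude Stabilization from Vector Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The attitude controller of Tayebi, Roberts and Benallegue uses only body-frame measurements of constant known inertial vectors, two of which are not collinear. Their main theorem states that it is almost globally asymptotically stabilizing when the gains are large enough. We give a short, self-contained proof that holds for all positive gains. The two control inputs form the negative gradient of a single potential. This lets us treat all the undesired equilibria at once, without computing the entries of a Jacobian matrix, testing hyperbolicity or invoking an invariant manifold theorem. The weighting matrices may have repeated eigenvalues. In that case the closed loop can have periodic orbits, which the original proof overlooks and which we handle by a volume argument.
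\end{abstract}

\section{Introduction}
Stabilizing the attitude of a rigid body without measuring its angular velocity is a classical problem. The usual remedy is to let an auxiliary system supply the missing damping (see, for instance, \cite{Lizarralde,Tayebi08}). Tayebi, Roberts and Benallegue \cite{TRB} drove such a system directly by vector measurements, so that the attitude need not be reconstructed either. Since continuous feedback cannot stabilize an attitude globally \cite{Bhat}, the natural goal is almost global asymptotic stability. This is what \cite[Theorem~1]{TRB} asserts for large gains.\footnote{Statements about \cite{TRB} refer to its arXiv text.}

The proof in \cite{TRB} combines three algebraic lemmas, LaSalle's theorem and two separate instability arguments. It leaves three points open. First, the instability arguments bound the angular velocity by a multiple of the scalar part of a quaternion, and no such bound holds on a full neighborhood of the equilibria concerned. Second, the passage from instability to a region of attraction of measure zero is only asserted. Third, the invariant set in LaSalle's theorem may contain more than the equilibria when a weighting matrix has a repeated eigenvalue (see Section~\ref{sec:example}).

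Later analyses of related controllers assume distinct eigenvalues. Benziane \textit{et al.}~\cite{Benziane} use a different auxiliary system, compute the linearization, prove that it is hyperbolic and appeal to invariant manifolds. The closest argument to ours is that of Afshari, Boughellaba and Tayebi \cite{Afshari}, for a networked version of the present controller. They compute the Jacobian matrix, prove it nonsingular and reduce the eigenvalue problem to a symmetric rational matrix. They then apply the intermediate value theorem in two cases, according to the position of the poles.

The contribution of this note is a proof of the whole theorem of \cite{TRB}, for all positive gains and with no assumption on multiplicities. The simplification comes from taking the auxiliary attitude itself, rather than its error, as a state variable. The control law is then a gradient. The linearization at any equilibrium is governed by the symmetric matrix $K+\diag(sI_3,s^2J)$, where $K$ is a Hessian and $J$ is the inertia matrix, and one direction of negative curvature is all we need to know about $K$. For distinct eigenvalues, this observation, LaSalle's theorem and the elementary Lemma~\ref{lem:null} suffice. Two further estimates cover repeated eigenvalues. Beyond basic analysis and linear algebra, the complete proof uses only Barbalat's lemma and Liouville's formula.

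\section{Attitude representation and equations of motion}
Let $S(a)b=a\times b$ for $a,b\in\mathbb{R}^3$, and let $e_1,e_2,e_3$ be the standard basis. A unit-quaternion $Q=(q_0,q)\in\mathbb{S}^3$ represents the rotation
\[
R=\mathcal{R}(Q)=I_3+2q_0S(q)+2S(q)^2 .
\]
The map $\mathcal{R}$ is a homomorphism for the quaternion product $\odot$. Multiplication by a unit-quaternion, on either side, is an orthogonal map of $\mathbb{R}^4$. The two terms of $r-R^Tr=2q_0S(q)r-2S(q)^2r$ are orthogonal, whence
\begin{equation}\label{chord}
\|r-R^Tr\|=2\|r\times q\|,\qquad r\in\mathbb{R}^3 .
\end{equation}
Writing $\bar a=(0,a)$, the motion of the body obeys
\begin{equation}\label{body}
\dot Q=\tfrac12Q\odot\bar\omega,\qquad J\dot\omega=\tau-S(\omega)J\omega .
\end{equation}
Here $\omega$ is the angular velocity and $\tau$ the torque, both in the body frame, and $J=J^T>0$ is constant. The first equation gives $\dot R=RS(\omega)$.

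\section{Problem Statement}
The measured signals are $b_i=R^Tr_i$, $i=1,\dots,n$, where the $r_i\in\mathbb{R}^3$ are constant and known.

\begin{assumption}\label{assum}
The vectors $r_1,\dots,r_n$ include a non-collinear pair.
\end{assumption}

The task is to prove that the controller of \cite{TRB}, recalled below, stabilizes $(R,\omega)=(I_3,0)$ in the following sense.

\begin{definition}
An equilibrium is almost globally asymptotically stable when it is stable and its domain of attraction contains an open dense subset of the state space.
\end{definition}

We shall also prove that the complement of this domain is \emph{null}, that is, of Lebesgue measure zero.

\section{Main results}
\subsection{Preliminary results}
The auxiliary system of \cite{TRB} is
\begin{equation}\label{aux}
\dot{\hat Q}=\tfrac12\hat Q\odot\bar\beta,\qquad \hat Q(0)\in\mathbb{S}^3 .
\end{equation}
Put $\hat b_i=\mathcal{R}(\hat Q)^Tr_i$ and $\tilde Q=(\tilde q_0,\tilde q)=Q\odot\hat Q^{-1}$, so that
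\begin{equation}\label{kin}
\dot b_i=S(b_i)\omega,\qquad \dot{\hat b}_i=S(\hat b_i)\beta,\qquad
\dot{\tilde Q}=\tfrac12Q\odot(\bar\omega-\bar\beta)\odot\hat Q^{-1}.
\end{equation}
For gains $\gamma_i,\rho_i>0$, define
\begin{align*}
z_\gamma&=\textstyle\sum_i\gamma_iS(\hat b_i)b_i, & W_\gamma&=-\textstyle\sum_i\gamma_iS(r_i)^2, & A_\gamma&=\diag(0,W_\gamma), & \mu_\gamma&=\tilde Q^TA_\gamma\tilde Q,\\
z_\rho&=\textstyle\sum_i\rho_iS(r_i)b_i, & W_\rho&=-\textstyle\sum_i\rho_iS(r_i)^2, & A_\rho&=\diag(0,W_\rho), & \mu_\rho&=Q^TA_\rho Q .
\end{align*}
We have $a^TW_\gamma a=\sum_i\gamma_i\|r_i\times a\|^2$ and $\tr W_\gamma=2\sum_i\gamma_i\|r_i\|^2$. Hence, under Assumption~\ref{assum},
\begin{equation}\label{W}
0<W_\gamma\le\tfrac12(\tr W_\gamma)I_3,
\end{equation}
and likewise for $W_\rho$. Applying \eqref{chord} to $\tilde Q$ gives the familiar quadratic form of Wahba's cost (compare \cite{Shuster}):
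\begin{equation}\label{cost}
4\mu_\gamma=\sum_i\gamma_i\|\hat b_i-b_i\|^2=\tr W_\gamma-2\sum_i\gamma_i\hat b_i^Tb_i .
\end{equation}

\begin{lem}\label{lem:grad}
For arbitrary velocities $\beta$ and $\omega$,
\begin{equation}\label{power}
2\dot\mu_\gamma=-z_\gamma^T(\omega-\beta),\qquad 2\dot\mu_\rho=-z_\rho^T\omega .
\end{equation}
Moreover,
\begin{equation}\label{residual}
\|z_\gamma\|=2\|(A_\gamma-\mu_\gamma I_4)\tilde Q\|,\qquad \|z_\rho\|=2\|(A_\rho-\mu_\rho I_4)Q\| .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{kin}, the derivative of $\hat b_i^Tb_i$ is $(\hat b_i\times b_i)^T(\omega-\beta)$, so \eqref{cost} yields the first identity in \eqref{power}. We also have $2\dot\mu_\gamma=4\dot{\tilde Q}^T(A_\gamma-\mu_\gamma I_4)\tilde Q$. The vector $(A_\gamma-\mu_\gamma I_4)\tilde Q$ lies in $\tilde Q^\perp$, and $\omega-\beta\mapsto2\dot{\tilde Q}$ is a linear isometry of $\mathbb{R}^3$ onto $\tilde Q^\perp$. Maximizing both expressions of $2\dot\mu_\gamma$ over $\|\omega-\beta\|=1$ gives the first identity in \eqref{residual}. For the other two identities, take $\hat Q=(1,0)$, $\beta=0$ and the gains $\rho_i$.
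\end{proof}

The next lemma is the usual error estimate for a Rayleigh quotient \cite{Parlett}.

\begin{lem}\label{lem:ray}
Let $A$ be a symmetric matrix, $X(t)$ a continuous unit vector and $\mu=X^TAX$. Suppose that $\delta=\|(A-\mu I)X\|\to0$ as $t\to\infty$. Then $\mu=\lambda+O(\delta^2)$ for an eigenvalue $\lambda$ of $A$. If $\lambda$ is simple, then $X=X^*+O(\delta)$ for a constant vector $X^*$.
\end{lem}
\begin{proof}
The distance from $\mu$ to the spectrum is at most $\delta$, so by continuity $\mu$ tends to one eigenvalue $\lambda$. It eventually stays away from the others. Hence the component $Y$ of $X$ orthogonal to $\ker(A-\lambda I)$ is $O(\delta)$, and $\mu-\lambda=Y^T(A-\lambda I)Y=O(\delta^2)$. If $\lambda$ is simple, then for large $t$ we have $X=\sqrt{1-\|Y\|^2}\,X^*+Y$, where $X^*$ is a unit eigenvector whose sign is fixed by continuity.
\end{proof}

The last lemma is usually deduced from the center-stable manifold theorem (see \cite{HPS,Lee}). It is quicker to apply Lyapunov's classical quadratic form for instability \cite{Chetaev} to the difference of two solutions, as in the method of invariant cones.

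\begin{lem}\label{lem:null}
Let $g$ be a $C^1$ vector field near $0\in\mathbb{R}^k$ with $g(0)=0$, and let $L=g'(0)$ have a real eigenvalue $s>0$. Then, for some closed ball $B$ centered at $0$, the initial conditions whose solutions stay in $B$ for all $t\ge0$ form a null set.
\end{lem}
\begin{proof}
Choose $a\in(0,2s)$ that is not an eigenvalue of the linear map $N\mapsto L^TN+NL$ on symmetric matrices. There is then a symmetric $N$ with
\[
L^TN+NL=aN+I .
\]
Let $Lw=sw$ with $w\ne0$. Then $(2s-a)w^TNw=\|w\|^2$, so $w^TNw>0$. Take $B$ so small that $2\|N\|\,\|g'-L\|\le1$ on $B$. The difference $d$ of two solutions that stay in $B$ satisfies
\[
\tfrac{d}{dt}(d^TNd)=a\,d^TNd+\|d\|^2+2d^TN(\dot d-Ld)\ge a\,d^TNd .
\]
As $d$ is bounded, this forces $d(0)^TNd(0)\le0$. Thus the set in question, which is closed, meets each line parallel to $w$ at most once. It is null by Fubini's theorem.
\end{proof}

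\subsection{Stabilization based on vector measurements}
The control law of \cite{TRB} is
\begin{equation}\label{law}
\beta=-z_\gamma,\qquad \tau=z_\gamma+z_\rho .
\end{equation}
The closed loop \eqref{body}, \eqref{aux}, \eqref{law} is a smooth system $\dot x=f(x)$ with state $x=(\hat Q,Q,\omega)$ in $\mathcal{M}=\mathbb{S}^3\times\mathbb{S}^3\times\mathbb{R}^3$. We denote its flow by $F_t$. As in \cite{TRB}, we state the result in terms of $\chi=(\tilde q,q,\omega)\in\Upsilon=D\times D\times\mathbb{R}^3$, where $D$ is the closed unit ball. The signs of $\tilde q_0$ and $q_0$ are arbitrary throughout.

\begin{theorem}\label{thm1}
Under Assumption~\ref{assum}, the following hold for all gains $\gamma_i,\rho_i>0$.
\begin{itemize}
\item[1)] The closed-loop equilibria are $\Omega_1=(0,0,0)$, $\Omega_2=(v_\gamma,0,0)$, $\Omega_3=(v_\gamma,v_\rho,0)$ and $\Omega_4=(0,v_\rho,0)$, where $v_\gamma$ and $v_\rho$ range over the unit eigenvectors of $W_\gamma$ and $W_\rho$.
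\item[2)] $\Omega_1$ is asymptotically stable. With $P=\diag(2W_\gamma,2W_\rho,\frac12J)$, it attracts every point of
\[
\Phi_1=\{\chi\in\Upsilon\mid\chi^TP\chi\le c\},\qquad c<2\min\{\lambda_{\min}(W_\gamma),\lambda_{\min}(W_\rho)\}.
\]
\item[3)] $\Omega_2$, $\Omega_3$ and $\Omega_4$ are unstable, and $\Omega_1$ is almost globally asymptotically stable. It attracts all initial conditions outside a closed null set, both in $\mathcal{M}$ and in $\Upsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: Equilibria and energy.}
We have $f(x)=0$ exactly when $\omega=z_\gamma=z_\rho=0$. By \eqref{residual}, the last two conditions say that $\tilde Q$ and $Q$ are eigenvectors of $A_\gamma$ and $A_\rho$. Since $W_\gamma>0$, the unit eigenvectors of $A_\gamma$ are $(\pm1,0)$ and $(0,v_\gamma)$, and similarly for $A_\rho$. This proves 1).

Let $U=2\mu_\gamma+2\mu_\rho$, and let $V=U+\frac12\omega^TJ\omega=\chi^TP\chi$ be the Lyapunov function of \cite{TRB}. By \eqref{power} and \eqref{law},
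\begin{equation}\label{Vdot}
\dot V=-\|\beta\|^2 .
\end{equation}
Hence trajectories exist and are bounded for $t\ge0$, $\Omega_1$ is stable, and $\|\beta\|^2$ is integrable.

\medskip\noindent
\emph{Step 2: The trajectories that converge to an undesired equilibrium start in a null set.}
Let $(\hat Q^*,Q^*,0)$ be an equilibrium other than $\Omega_1$. Use local coordinates $y=(\hat\theta,\theta)$, where $\hat\theta$ and $\theta$ are twice the vector parts of $(\hat Q^*)^{-1}\odot\hat Q$ and $(Q^*)^{-1}\odot Q$. The kinematics read $\dot y=\Gamma(y)\binom{\beta}{\omega}$, with $\Gamma$ smooth and $\Gamma(0)=I_6$. By \eqref{power}, $\dot U=z_\gamma^T\beta-(z_\gamma+z_\rho)^T\omega$ for arbitrary velocities. The control law is therefore a gradient:
\[
\binom{\beta}{\tau}=-\Gamma(y)^T\nabla U(y).
\]
In particular $\nabla U(0)=0$. With $K=\nabla^2U(0)$, the linearized closed loop is
\begin{equation}\label{lin}
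\binom{\dot{\hat\theta}}{J\dot\omega}=-Ky,\qquad\dot\theta=\omega .
\end{equation}

At this equilibrium, one of $\tilde Q$ and $Q$ has the form $(0,v)$. Move it along $(\sin\varphi,v\cos\varphi)$ and keep the other fixed. Then $U$ changes by $-2\eta\sin^2\varphi$, where $\eta>0$ is the eigenvalue associated with $v$. So $K$ has a negative eigenvalue. The least eigenvalue of the symmetric matrix
\[
K+\diag(sI_3,s^2J)
\]
is thus negative for $s=0$ and positive for large $s$. It vanishes at some $s>0$. If $(\hat\theta,\theta)\ne0$ is in the kernel, then $(\hat\theta,\theta,s\theta)$ is an eigenvector of \eqref{lin} with eigenvalue $s$.

By Lemma~\ref{lem:null}, each undesired equilibrium has a neighborhood in which only a null set of points stays forever. The interiors of countably many of these neighborhoods cover all the undesired equilibria. Let $Z$ be the union of the corresponding null sets. A trajectory that converges to an undesired equilibrium starts in $\bigcup_{m\in\mathbb{N}}F_m^{-1}(Z)$. This set is null, since each $F_m$ is a diffeomorphism onto its image.

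\medskip
It remains to show that almost every trajectory converges to an equilibrium. An integrable function with bounded derivative tends to zero (Barbalat's lemma), so $\beta\to0$. By \eqref{residual} and Lemma~\ref{lem:ray}, each trajectory determines an eigenvalue $\lambda$ of $A_\gamma$ with
\begin{equation}\label{limit}
\mu_\gamma=\lambda+O(\|\beta\|^2)\qquad(t\to\infty).
\end{equation}

\noindent
\emph{Step 3: If $\lambda$ is simple, the trajectory converges to an equilibrium.}
Lemma~\ref{lem:ray} gives a constant $\tilde Q^*$ such that $\xi=\tilde Q-\tilde Q^*=O(\|\beta\|)$. Let $\sigma=\|\dot x\|$, so that
\[
\sigma^2=\tfrac14\|\beta\|^2+\tfrac14\|\omega\|^2+\|\dot\omega\|^2 .
\]
Both $\dot\omega$ and $\dot\xi$ are smooth functions of the bounded state, so $\ddot\omega$ and $\ddot\xi$ are $O(\sigma)$. Also $2\|\dot\xi\|=\|\omega-\beta\|$ by \eqref{kin}. Hence, for some $C>0$ and all large $t$,
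\begin{align*}
\tfrac{d}{dt}(\omega^T\dot\omega)&=\|\dot\omega\|^2+\omega^T\ddot\omega\ \ge\ \sigma^2-C(\|\omega\|+\|\beta\|)\sigma,\\
\tfrac{d}{dt}(4\xi^T\dot\xi)&=\|\omega-\beta\|^2+4\xi^T\ddot\xi\ \ge\ \|\omega\|^2-C\|\beta\|\sigma .
\end{align*}
Put $C_1=C+C^3$, $V_\infty=\lim_{t\to\infty}V$ and $G=\omega^T\dot\omega+4C^2\xi^T\dot\xi-C_1^2(V-V_\infty)$. Using \eqref{Vdot} and the inequality $p^2-p\sigma\ge-\sigma^2/4$, we get
\begin{equation}\label{G}
\dot G\ge\sigma^2+\big(C^2\|\omega\|^2-C\|\omega\|\sigma\big)+\big(C_1^2\|\beta\|^2-C_1\|\beta\|\sigma\big)\ge\tfrac12\sigma^2 .
\end{equation}
As $G$ is bounded, $\sigma^2$ is integrable, and $\sigma\to0$ by Barbalat's lemma.

Now $z_\rho=J\dot\omega+S(\omega)J\omega+\beta=O(\sigma)$. By \eqref{residual} and Lemma~\ref{lem:ray}, $\mu_\rho$ differs from its limit by $O(\sigma^2)$. Together with \eqref{limit}, this gives $V-V_\infty=O(\sigma^2)$, and so $G=O(\sigma^2)$. Integrating \eqref{G}, we find that $h(t)=\int_t^\infty\sigma^2$ satisfies
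\[
h\le-2G\le C_2\sigma^2=-C_2\dot h
\]
for some $C_2>0$ and all large $t$. Thus $h$ decays exponentially. Since $\int_t^{t+1}\sigma\le\sqrt{h(t)}$, the trajectory has finite length and converges. Its limit is an equilibrium because $\sigma\to0$.

\medskip\noindent
\emph{Step 4: The trajectories for which $\lambda$ is multiple start in a null set.}
Give $\mathcal{M}$ its product volume. The fields $E_j=\frac12\hat Q\odot\bar e_j$ generate rotations of $\mathbb{S}^3$, so they are divergence-free, as are the corresponding fields for $Q$. In principal axes of $J$, $\dot\omega_j$ does not depend on $\omega_j$. Hence $\dv f=\sum_jE_j\beta_j$. Since $\beta=\sum_i\gamma_iS(b_i)\hat b_i$ and $E_j\hat b_i=S(\hat b_i)e_j$, equation \eqref{cost} gives
\begin{equation}\label{div}
\dv f=\sum_i\gamma_i\tr\big(S(b_i)S(\hat b_i)\big)=-2\sum_i\gamma_i\hat b_i^Tb_i=4\mu_\gamma-\tr W_\gamma .
\end{equation}
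If $\lambda$ is multiple, it is a multiple eigenvalue of $W_\gamma$. Then \eqref{W} gives $\tr W_\gamma\le2\lambda+\frac12\tr W_\gamma$, that is, $\tr W_\gamma\le4\lambda$. So $\dv f\ge4(\mu_\gamma-\lambda)$, and this lower bound is integrable along the trajectory by \eqref{limit}.

By Liouville's formula, the Jacobian determinant of $F_t$ at $x$ is $j_t(x)=\exp\int_0^t\dv f(F_{t'}(x))\,dt'$. The initial condition therefore lies, for some integer $m\ge1$, in the compact set
\[
H_m=\{x\mid V(x)\le m,\ \ j_t(x)\ge1/m\text{ for all }t\ge0\}.
\]
Let $T_\varepsilon=\{x\mid V\le m,\ \|\beta\|\le\varepsilon\}$. A change of variables gives
\[
\vol\big(H_m\cap F_t^{-1}(T_\varepsilon)\big)\le m\vol(T_\varepsilon).
\]
For $\varepsilon>0$, the left side tends to $\vol(H_m)$ as $t\to\infty$, because $\beta\to0$ along every trajectory. Letting $\varepsilon\to0$ then gives $\vol(H_m)\le m\vol(T_0)$. On $T_0$, the quaternion $\tilde Q$ lies in an eigenspace of $A_\gamma$, which is a proper subspace of $\mathbb{R}^4$. So $T_0$ is null, and so is every $H_m$.

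\medskip\noindent
\emph{Conclusion.}
A trajectory starting in $\Phi_1$ has $2\lambda\le c<2\lambda_{\min}(W_\gamma)$. So $\lambda=0$, which is simple, and by Step~3 the trajectory converges to an equilibrium with $V\le c$. The only such equilibrium is $\Omega_1$. This proves 2).

Let $\mathcal{N}\subset\mathcal{M}$ be the set of points not attracted to $\Omega_1$. It is null by Steps~2--4, and it is closed by 2) and the continuity of the flow. The map $x\mapsto\chi$ is smooth and proper between spaces of dimension nine, so the image of $\mathcal{N}$ in $\Upsilon$ is also closed and null. Both complements are thus open and dense. In particular, every neighborhood of an undesired equilibrium contains points attracted to $\Omega_1$, so that equilibrium is unstable. This proves 3).
\end{proof}

\begin{remark}
When $W_\gamma$ and $W_\rho$ each have distinct eigenvalues, Lemma~\ref{lem:ray} and Steps~3 and~4 can be dropped. Indeed, if $\beta\equiv0$, then $\tilde Q$ takes finitely many values and is constant, so $\omega\equiv0$ by \eqref{kin}. By LaSalle's theorem, every trajectory then converges to one of the finitely many equilibria.
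\end{remark}

\begin{remark}
The continuity argument in Step~2 belongs to the Kelvin--Tait--Chetaev theory of damped systems, and it is applied to a rational matrix in \cite{Afshari}. Adding cross terms to the energy, as in Step~3, is a standard device \cite{Koditschek,Haraux}. We prove convergence to a single point because a continuum of linearly unstable equilibria can, in general, attract an open set \cite{Freeman}. Step~4 is in the spirit of the density functions of \cite{Rantzer}, which were combined with Lyapunov functions for rotational motion in \cite{Vasconcelos}.
\end{remark}

\subsection{Stabilization based on preconditioned vector measurements}
The second theorem of \cite{TRB} needs no separate analysis. Let $r_1,r_2$ be non-collinear, and let $v_1,v_2,v_3$ be the normalizations of $r_1$, $r_1\times r_2$ and $(r_1\times r_2)\times r_1$. The same construction applied to $b_1,b_2$ produces $u_i=R^Tv_i$.

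\begin{theorem}\label{thm2}
Apply \eqref{law} with $(v_i,u_i)$, $i=1,2,3$, in place of $(r_i,b_i)$, and with $\gamma_i=\gamma>0$, $\rho_i=\rho>0$. The equilibria are the points with $\omega=0$ and $\tilde q,q\in\{0\}\cup\mathbb{S}^2$. The equilibrium $\chi=0$ is almost globally asymptotically stable, and all the others are unstable.
\end{theorem}
\begin{proof}
The $v_i$ are orthonormal, so $W_\gamma=2\gamma I_3$ and $W_\rho=2\rho I_3$. Every unit vector is an eigenvector of these matrices, and Theorem~\ref{thm1} applies.
\end{proof}

\section{An Illustrative Example}\label{sec:example}
The following exact solutions show that the case treated in Step~4 includes motions that approach no equilibrium. Take $r_1=e_1$, $r_2=e_2$, $\gamma_1=\gamma_2=\gamma$, $\rho_1=\rho_2=\rho$ and $J=\diag(J_1,J_2,J_3)$, so that $W_\gamma=\gamma\diag(1,1,2)$. Consider
\[
\hat Q=(0,e_1),\qquad Q=\big(\cos\tfrac\alpha2,\ e_3\sin\tfrac\alpha2\big),\qquad\omega=\dot\alpha\,e_3 .
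\]
Then $\hat b_1=e_1$, $\hat b_2=-e_2$ and $e_1\times b_1=e_2\times b_2=-e_3\sin\alpha$. Hence $z_\gamma=0$ and $z_\rho=-2\rho e_3\sin\alpha$, and the closed loop reduces to the undamped pendulum
\[
J_3\ddot\alpha=-2\rho\sin\alpha .
\]
For all $\gamma,\rho>0$, the set $\{\dot V=0\}$ therefore contains periodic orbits. Adding the vector $e_3$ changes neither $z_\gamma$ nor $z_\rho$ along these motions, so they also occur in the setting of Theorem~\ref{thm2}. This contradicts the description of the largest invariant set in both proofs of \cite{TRB}, although the two theorems are true.

In the two-vector example, $\mu_\gamma=\gamma$ and the divergence \eqref{div} vanishes on these orbits. This is why Step~4 uses the error estimate in \eqref{limit}, and not only the limit of $\mu_\gamma$.

\section{Concluding discussion}
Under the controller of \cite{TRB}, the auxiliary attitude descends a potential while the body moves in the same potential by Newton's law. From this point of view, one direction of negative curvature at an equilibrium gives a positive real eigenvalue. A quadratic form then shows that only a null set converges to the undesired equilibria. The three families $\Omega_2$, $\Omega_3$ and $\Omega_4$ need no separate treatment.

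As a byproduct, with exact measurements of two non-collinear vectors, almost global asymptotic stability requires neither large gains, nor preconditioning, nor distinct eigenvalues. There is still a reason to choose $W_\gamma$ with distinct eigenvalues: by Step~3, every trajectory then converges to an equilibrium, which excludes the oscillations of Section~\ref{sec:example}.

\begin{thebibliography}{99}
\bibitem{Afshari} M. Afshari, M. Boughellaba and A. Tayebi, ``Velocity-free attitude synchronization using vector measurements,'' arXiv:2609.14752, 2026.
\bibitem{Benziane} L. Benziane, A. Benallegue, Y. Chitour and A. Tayebi, ``Inertial vector based attitude stabilization of rigid body without angular velocity measurements,'' arXiv:1501.04767, 2015.
\bibitem{Bhat} S. P. Bhat and D. S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \textit{Systems \& Control Letters}, vol.~39, pp.~63--70, 2000.
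\bibitem{Chetaev} N. G. Chetaev, \textit{The Stability of Motion}, Pergamon Press, 1961.
\bibitem{Freeman} R. A. Freeman, ``A global attractor consisting of exponentially unstable equilibria,'' in \textit{Proc. American Control Conference}, 2013.
\bibitem{Haraux} A. Haraux and M. A. Jendoubi, ``The convergence problem for dissipative autonomous systems: classical methods and recent advances,'' arXiv:1502.06841, 2015.
\bibitem{HPS} M. W. Hirsch, C. C. Pugh and M. Shub, \textit{Invariant Manifolds}, Lecture Notes in Mathematics, vol.~583, Springer, 1977.
\bibitem{Koditschek} D. E. Koditschek, ``The application of total energy as a Lyapunov function for mechanical control systems,'' \textit{Contemporary Mathematics}, vol.~97, pp.~131--157, 1989.
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, ``First-order methods almost always avoid saddle points,'' arXiv:1710.07406, 2017.
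\bibitem{Lizarralde} F. Lizarralde and J. T. Wen, ``Attitude control without angular velocity measurement: a passivity approach,'' \textit{IEEE Transactions on Automatic Control}, vol.~41, no.~3, 1996.
\bibitem{Parlett} B. N. Parlett, \textit{The Symmetric Eigenvalue Problem}, SIAM, 1998.
\bibitem{Rantzer} A. Rantzer, ``A dual to Lyapunov's stability theorem,'' \textit{Systems \& Control Letters}, vol.~42, pp.~161--168, 2001.
\bibitem{Shuster} M. D. Shuster and S. D. Oh, ``Three-axis attitude determination from vector observations,'' \textit{Journal of Guidance and Control}, vol.~4, no.~1, pp.~70--77, 1981.
\bibitem{Tayebi08} A. Tayebi, ``Unit quaternion-based output feedback for the attitude tracking problem,'' \textit{IEEE Transactions on Automatic Control}, vol.~53, no.~6, 2008.
\bibitem{TRB} A. Tayebi, A. Roberts and A. Benallegue, ``Inertial measurements based velocity-free attitude stabilization,'' arXiv:1203.1526, 2012.
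\bibitem{Vasconcelos} J. F. Vasconcelos, A. Rantzer, C. Silvestre and P. Oliveira, ``Combination of Lyapunov and density functions for stability of rotational motion,'' \textit{IEEE Transactions on Automatic Control}, vol.~56, no.~11, 2011.
\end{thebibliography}

\end{document}
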